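\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\blue}{\mathsf{b}}
\newcommand{\red}{\mathsf{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Whether Deception Pays Is Undecidable\\ in the Adversarial Graph Traversal Game with Two Types per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which numbers of types the adversarial graph traversal game can be solved exactly. In this game, an agent with a private goal crosses a directed graph while an adversary with a private capability changes the edge costs. All actions are observed, all costs are positive rationals, and the only chance move is the initial draw of types. We prove that with two types per player and uniform priors, no algorithm can decide whether a player's Value of Information is positive. More generally, comparing the game value with a rational number is undecidable whenever the players have at least four types in total. With at most three types, the value is piecewise affine in the prior and can be computed exactly. Thus one private bit on either side leaves the game solvable, while one bit on each side does not. We also construct one game that is undecidable when only the priors and the threshold vary, and one whose value function encodes the Cantor set. The negative results concern exact questions; the value can always be approximated.
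\end{abstract}

\section{Introduction}
\noindent
A player who conceals private information usually pays for it, for example by taking a detour or by delaying an attack. The first question about such behavior is whether it is worth its cost. In a zero-sum game, this is answered by comparing the value of the game with its value when the secret is announced at the start.

Adversarial Graph Traversal (AGT)~\cite{berneburg} is a basic model in which to ask this question. Blue moves toward a goal, and Red changes the edge costs. Rostobaya, Berneburg and Shishika~\cite{source} introduced the version in which Blue's goal and Red's capability are both private. They adapted the XDO algorithm~\cite{xdo} to compute $\epsilon$-Nash equilibria, and measured deception by the Value of Information (VoI) in an example with two types per player. Their guarantee requires $\epsilon>0$. It leaves open whether the game can be solved exactly, and whether a small VoI can be distinguished from zero.

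Results for related models suggest a positive answer. Finite zero-sum games with incomplete information are linear programs, and their values are piecewise bilinear in the priors~\cite{ponssardsorin}. Linear programming also solves finite-horizon deception games on graphs~\cite{pan}. For welfare-maximizing conversations between two agents with two types each, one finite grid of beliefs suffices for every number of rounds~\cite{conversations}. The closest undecidability results use features that AGT lacks. They need a hidden state that moves randomly~\cite{madani}, a restriction to deterministic strategies in a stochastic game with many objectives~\cite{chen}, or many players with different objectives~\cite{ummels}. In AGT the hidden state never moves, and a belief changes only when a player chooses to reveal something.

We show that this is enough to carry out any computation. We build games in which a number is stored in the beliefs and in the continuation costs promised to the opponent's types. Each player's options to end the game make the other player update this number correctly. The construction needs four coordinates, one for each type, and it does not matter which player the types belong to.

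For $m$ Blue types and $n$ Red types, our contributions are: (i)~undecidability of exact value comparison whenever $m+n\ge4$, and in that case of positivity of the VoI of each player who has more than one type; (ii)~an exact algorithm whenever $m+n\le3$; and (iii)~fixed games with $m=n=2$ whose value functions are undecidable or are not semialgebraic. The main result is (i). Part (ii) makes it sharp, and is an analogue for AGT of the theorem of Brenguier and Forejt on stopping stochastic games with two objectives~\cite{brenguier}.

\section{Problem Formulation}
\noindent
We use the model of~\cite{source} with rational data.

\paragraph*{Notation}
Let $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, and $\one_i$ is the $i$th unit vector. Vector inequalities are componentwise, and $|x|=\one\cdot x$. A semicolon stacks vectors or matrices vertically.

\subsection{Incomplete-information Game \cite{source}}
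\noindent
An \emph{arena} consists of:
\begin{itemize}
\item a finite directed graph with positive rational weight functions $w^1,\dots,w^K$, called \emph{terrains};
\item for each Blue type $i\in[m]$, a goal set $\mathcal F(i)$ that is reachable from every node;
\item for each Red type $j\in[n]$, a directed \emph{action graph} on $[K]$ that contains all self-loops;
\item an initial terrain, and an initial node outside the goal sets.
\end{itemize}
The types are drawn independently from priors $p$ and $q$, and each player learns only its own type. The players then alternate, starting with Blue. Blue crosses an edge and pays its weight in the current terrain. Red changes the terrain along an edge of its action graph. The game ends when Blue enters its goal set. All actions are observed, and both players use behavioral strategies with perfect recall. Blue minimizes the expected total cost and Red maximizes it.

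The value $V(p,q)$ exists and can be approximated, by an estimate similar to that in~\cite{source}. Let $\bar d$ bound all distances to all goal sets under the weights $\max_k w^k$, and let $w_{\min}$ be the least weight. Let $V_L\le\bar d$ be the value of the finite game stopped after $L$ Blue moves. Red guarantees $V_L$. If Blue plays optimally in the stopped game, it is unfinished with probability at most $\bar d/(Lw_{\min})$, and can then finish at cost at most $\bar d$. Hence
\begin{equation}\label{eq:approx}
V_L\le V(p,q)\le V_L+\bar d^{\,2}/(Lw_{\min}).
\end{equation}

\subsection{Value of Information}
\noindent
Announcing Blue's type gives the value $V_{\mathrm{1S}\red}=\sum_i p_iV(\one_i,q)$. Announcing Red's type gives $V_{\mathrm{1S}\blue}=\sum_j q_jV(p,\one_j)$.

\begin{definition}[Value of Information \cite{source}]
In the two-sided game,
\[
\VoI(\blue)=\frac{V_{\mathrm{1S}\red}-V}{V_{\mathrm{1S}\red}},\qquad
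\VoI(\red)=\frac{V-V_{\mathrm{1S}\blue}}{V_{\mathrm{1S}\blue}}.
\]
\end{definition}
\noindent
We say that deception \emph{pays} for a player if its VoI is positive.

\section{Solution Method}
\noindent
We first replace AGT by a game that treats the players symmetrically. We then introduce certificates that bound its value, and describe the computation that the certificates will simulate.

\subsection{Reduced Games}
\noindent
A \emph{reduced game} is played on a finite directed graph with Blue nodes, Red nodes and terminals. Types are drawn as before. The owner of the current node publicly chooses a successor. An edge $(s,t)$ costs $c_{st}\in\mathbb Q$, and a terminal $s$ costs $g^s_{ij}\in\mathbb Q$ when the types are $i$ and $j$.

The game is \emph{proper} if edge costs are nonnegative, every cycle has positive cost, and Blue can force termination from every node. For a proper game, let $v_s(p,q)$ be the infimum over Blue's strategies of the supremum over Red's strategies of the expected cost from $s$.

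\begin{lemma}\label{lem:reduce}
(a) From a proper reduced game and a node $s$, one can compute an arena with the same types and a rational $\nu$ such that $V(p,q)=v_s(p,q)+\nu$ for all priors.

(b) From an arena with $m+n=3$, one can compute a proper reduced game and a node $s$ with $v_s=V$.
\end{lemma}
\begin{proof} See appendix. \end{proof}

\subsection{Claims and Certificates}
\noindent
A \emph{Blue claim} is a column $X=(x;z)\in\R^{m+n}$. Here $x$ is an unnormalized belief about Blue's type, and $z_j$ is a cost that Blue promises not to exceed against Red type $j$. A \emph{Red claim} is a row $Y=(-\zeta,y)$. Here $y$ is an unnormalized belief about Red's type, and $\zeta_i$ is a cost that Red promises to impose on Blue type $i$. Thus $YX=y\cdot z-\zeta\cdot x$. Put
\[
\mu=(\one^\top,0),\qquad e=(0;\one),\qquad T_c=I-c\,e\mu .
\]
Then $\mu X=|x|$, $Ye=|y|$ and $T_c^{-1}=T_{-c}$. An edge of cost $c$ turns $X$ into $T_cX$ and $Y$ into $YT_c^{-1}$.

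\begin{definition}[Certificate]
A \emph{Blue certificate} assigns to each node $s$ a set $\mathcal X_s$ of Blue claims that contains $0$ and is closed under positive scaling. All its claims satisfy $x\ge0$ and $z\ge-C|x|\one$ for one constant $C$. Moreover, for every $X\in\mathcal X_s$:
\begin{itemize}
\item at a terminal, $z\ge(g^s)^\top x$;
\item at a Red node, $T_{c_{st}}X\in\mathcal X_t$ for every successor $t$;
\item at a Blue node, $X=\sum_tX_t$ with $T_{c_{st}}X_t\in\mathcal X_t$ for every successor $t$.
\end{itemize}
A \emph{Red certificate} is defined likewise. Its claims satisfy $y\ge0$ and $\zeta\le C|y|\one$, and $\zeta\le g^sy$ at terminals. They are copied at Blue nodes, split at Red nodes, and updated by $Y\mapsto YT_{c_{st}}^{-1}$.
\end{definition}

Belief splitting and vector payoffs are classical~\cite{aumann,ponssard}, and equations similar to~\eqref{eq:bellman} below are used for multi-objective games~\cite{chen,brenguier}.

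In a proper game, let $J_{ij}$ be the expected cost given the types. Let $\K_s$ be the set of claims with $x\ge0$ for which some Blue strategy from $s$ ensures $\sum_ix_iJ_{ij}\le z_j$ for every $j$ and every Red strategy, where $0\cdot\infty=0$.

\begin{lemma}\label{lem:cert}
The following hold in a proper reduced game.

(a) Every Blue certificate satisfies $\mathcal X_s\subseteq\K_s$.

(b) If a Red certificate contains $Y$ at $s$, then $YX\ge0$ for all $X\in\K_s$.

(c) The sets $\K_s$ are closed convex cones, and $v_s(p,q)=\inf\{q\cdot z:(p;z)\in\K_s\}$. They satisfy
\begin{equation}\label{eq:bellman}
\K_s=\begin{cases}
\{x\ge0,\ z\ge(g^s)^\top x\}&\text{at terminals},\\
\bigcap_tT_{c_{st}}^{-1}\K_t&\text{at Red nodes},\\
\sum_tT_{c_{st}}^{-1}\K_t&\text{at Blue nodes},
\end{cases}
\end{equation}
and, for some constant $C$,
\begin{equation}\label{eq:sandwich}
\{x\ge0,\,z\ge C|x|\one\}\subseteq\K_s\subseteq\{x\ge0,\,z\ge-C|x|\one\}.
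\end{equation}
\end{lemma}
\begin{proof} See appendix. \end{proof}

In particular, a certified Blue claim $(p;z)$ gives $v_s(p,q)\le q\cdot z$. A certified Red claim $(-\zeta,q)$ gives $v_s(p,q)\ge\zeta\cdot p$.

The definition of a certificate does not require the game to be proper. The \emph{mirror} of a reduced game exchanges the players, negates the edge costs, and replaces each $g^s$ by $-(g^s)^\top$. The substitution $y=x$, $\zeta=-z$ matches the Blue certificates of a game with the Red certificates of its mirror.

The next lemma provides two kinds of one-step subgames, which we call \emph{exits}.

\begin{lemma}\label{lem:exit}
(a) Let $a=(\bar x;\bar z)$ and $M$ be rational, with $\bar x>0$, $|\bar x|=1$ and $\bar z<M\one$. There is an exit $P(a)$ at whose root Blue can certify $a$, and Red can certify every $Y$ with $y\ge0$, $\zeta\le M|y|\one$ and $Ya\ge0$.

(b) Let $h=(-\bar\zeta,\bar y)$ and $M$ be rational, with $\bar y>0$, $|\bar y|=1$ and $\bar\zeta>-M\one$. There is an exit $H(h)$ at whose root Red can certify $h$, and Blue can certify every $X$ with $x\ge0$, $z\ge-M|x|\one$ and $hX\ge0$.
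\end{lemma}
\begin{proof}
Let $P(a)$ be a Red node with zero-cost edges to terminals $k\in[m]$. Put $g^k_{ij}=M$ for $i\ne k$, and $g^k_{kj}=M-(M-\bar z_j)/\bar x_k$. Then $(g^k)^\top\bar x=\bar z$, which certifies $a$.

For Red, the case $y=0$ is immediate, so let $|y|=1$. Then $M-\zeta\cdot\bar x\ge M-\bar z\cdot y>0$. The numbers $\lambda_k=\bar x_k(M-\zeta_k)/(M-\zeta\cdot\bar x)$ form a probability vector, and
\[
\sum_k\lambda_k(g^ky)_i=M-\frac{M-\bar z\cdot y}{M-\zeta\cdot\bar x}(M-\zeta_i)\ge\zeta_i .
\]
So $Y$ splits into valid terminal claims with beliefs $\lambda_ky$. Part (b) is the mirror of (a).
\end{proof}

\subsection{Register Programs}
\noindent
A \emph{register program} has finitely many labels, each with a finite nonempty set of \emph{options}. An option is a pair of \emph{calls}. A call $(t,\alpha r+\beta)$ consists of a label and a rational affine map with $\alpha>0$ that sends $[0,1]$ into $[-3,3]$. If an option is written as one call, that call is repeated.

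The \emph{viable} pairs form the largest set of pairs $(s,r)$, with $r\in[0,1]$, such that each member has an option whose calls both lead to members.

We use the fact that halting is undecidable for two-counter machines started with zero counters. It is also undecidable for one fixed machine when the initial counters are the input~\cite{minsky}. The prime-power encoding below is standard.

\begin{lemma}\label{lem:machine}
From a two-counter machine, one can compute a register program in which $(s,2^{-a}3^{-b})$ is viable iff the machine runs forever from instruction $s$ with counters $a,b$.
\end{lemma}
\begin{proof}
Introduce labels with the following options, for $k=2,3$:
\begin{align*}
\mathsf{one}&:\ (\mathsf{one},2r-1);\\
\mathsf{pow}_k&:\ (\mathsf{one},r)\text{ or }(\mathsf{pow}_k,kr);\\
\mathsf{code}&:\ (\mathsf{one},r)\text{ or }(\mathsf{code},2r)\text{ or }(\mathsf{code},3r).
\end{align*}
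For $r>0$, these are viable exactly when $r=1$, $r=k^{-a}$ and $r=2^{-a}3^{-b}$, respectively, for integers $a,b\ge0$.

Incrementing the first counter and going to $s'$ is the option $(s',r/2)$. Now consider the instruction that goes to $s'$ if this counter is zero, and otherwise decrements it and goes to $s''$. It has the two options
\[
\{(s',r),(\mathsf{pow}_3,r)\},\qquad\{(s'',2r),(\mathsf{code},2r)\}.
\]
The auxiliary call is viable exactly in the correct branch. For the second counter, exchange $2$ and $3$. The halting instruction $s$ has only the option $(s,r+2)$, so it is never viable. An infinite run therefore consists of viable pairs, and a halting run contains none.
\end{proof}

The following proposition is the core of the paper. Red can defend its claim when the register is viable, and Blue gains strictly when it is not.

\begin{prop}\label{prop:sim}
Let $m+n=4$, let $p,q$ be rational priors of full support, and let $\sigma\in\{1,-1\}$. From a register program, one can compute a reduced game with a node for each label, a rational $\delta>0$, and claims $X(r,\eps)$ and $Y(r)$ whose entries are polynomials with rational coefficients. For $r,\eps\in[0,1]$ they have the following properties.

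(a) We have $x>0$, $|x|=1$, $y>0$ and $Y(r)X(r,\eps)=-\delta^2\eps$. Also $X(1,0)=(p;0)$, and $Y(1)$ is a positive multiple of $(0,q)$. If $m=n=2$, then $x$ does not depend on $\eps$.

(b) A Red certificate contains $Y(r)$ at $s$ whenever $(s,r)$ is viable.

(c) A Blue certificate contains $X(r,\eps)$ at $s$ whenever $0\le\eps\le\bar\eps(s,r)$. Here $\bar\eps(s,r)=0$ if $(s,r)$ is viable, and $\bar\eps(s,r)>0$ otherwise.

(d) The game is proper if $\sigma=1$, and its mirror is proper if $\sigma=-1$.
\end{prop}
\begin{proof} See appendix. \end{proof}

\section{Theoretical Results}
\noindent
We first prove undecidability, then show that it needs four types, and finally study the dependence of the value on the priors.

\subsection{Four or More Types}

\begin{theorem}\label{th:main}
Fix $m,n\ge1$ with $m+n\ge4$, and fix rational priors $p,q$ of full support. Given an arena with these types and a rational $\nu$, each of the following is undecidable:

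(a) whether $V<\nu$, whether $V=\nu$, and whether $V>\nu$;

(b) whether $\VoI(\blue)>0$, provided that $m\ge2$;

(c) whether $\VoI(\red)>0$, provided that $n\ge2$.
\end{theorem}
\begin{proof}
Replacing a type of a reduced game by several identical copies only gives its owner a private random device. It changes neither the value nor the one-sided benchmarks. We may therefore assume $m+n=4$, keeping $m\ge2$ for (b) and $n\ge2$ for (c).

Given a two-counter machine with initial instruction $s_0$, apply Lemma~\ref{lem:machine} and Proposition~\ref{prop:sim}. Add a Blue node $o$ whose successors are a terminal of cost zero and a Red node $o'$. The successors of $o'$ are $s_0$ and the exit $P((p;-\one))$ with $M=1$. The new edges cost zero. We extend the certificates to $o$ in three ways.

\emph{1)} Blue can always certify $(p;0)$, using the zero terminal.

\emph{2)} If the machine runs forever, then $(s_0,1)$ is viable and Red can certify $(0,q)$. Indeed, this claim is valid at the zero terminal, and at $o'$ Red sends all of it to $s_0$.

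\emph{3)} If the machine halts, take $X(1,\eps)=(x;z)$ for a small $\eps>0$. It is certified at $s_0$, and $q\cdot z<0$. It is close to $(p;0)$, so it is valid at all terminals of $P((p;-\one))$. Hence it is certified at $o'$. For small $\lambda>0$, the splitting
\[
(p;\lambda z)=\lambda(x;z)+(p-\lambda x;0)
\]
certifies $(p;\lambda z)$ at $o$.

Take $\sigma=1$. By Lemma~\ref{lem:cert}, $v_o(p,q)<0$ if the machine halts, and $v_o(p,q)=0$ otherwise. If $m\ge2$ and Blue's type is known, then from $o'$ Red can choose a terminal of cost $1$. So $v_o(\one_i,q)=0$ for all $i$. Lemma~\ref{lem:reduce}(a) gives an arena with $V\le\nu$, strictly iff the machine halts. If $m\ge2$, it also has $V_{\mathrm{1S}\red}=\nu$. This proves (b) and the first two parts of (a).

Next, make the construction with $\sigma=-1$ and with $(m,p)$ and $(n,q)$ exchanged, and take its mirror. This game is proper. The mirrored certificates show that $v_o(p,q)>0$ if the machine halts, and $v_o(p,q)=0$ otherwise. If $n\ge2$ and Red's type is known, then from $o'$ Blue can choose a terminal of cost $-1$, so $v_o(p,\one_j)=0$. Lemma~\ref{lem:reduce}(a) gives (c) and the last part of (a).
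\end{proof}

The theorem covers the two goals and two capabilities studied in~\cite{source}. It has two consequences for numerical methods.

\begin{corollary}
Let $m=n=2$, with uniform priors.

(a) No positive rational number computable from the arena is a lower bound on $\VoI(\blue)$ whenever $\VoI(\blue)>0$. The same holds for $\VoI(\red)$.

(b) In some arena, no optimal Blue strategy ensures termination within a bounded number of moves.
\end{corollary}
\begin{proof}
A bound as in (a), together with~\eqref{eq:approx}, would decide whether the VoI is positive.

For (b), consider the mirrored instances above. They satisfy $V\ge\nu$, with equality iff the machine runs forever. For each $L$, one can decide whether Blue can guarantee $\nu$ while finishing within $L$ moves, because this is a first-order sentence over the reals~\cite{tarski}. If (b) failed, a search over $L$ would recognize the machines that run forever. Halting would then be decidable.
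\end{proof}

The Blue strategies produced by the algorithm of~\cite{source} follow a finite tree and then a shortest path. By (b), its termination guarantee cannot extend to $\epsilon=0$.

\subsection{At Most Three Types}

\begin{theorem}\label{th:three}
If $m+n\le3$, then $V$ is piecewise affine in the prior, with finitely many pieces. The pieces have algebraic coefficients and endpoints, and can be computed from the arena. For rational priors, all the questions in Theorem~\ref{th:main} are therefore decidable.
\end{theorem}
\begin{proof} See appendix. \end{proof}

Consequently, with two types per player and rational priors, the complete-information value and both one-sided benchmarks can be computed exactly. Only the two-sided value cannot.

\subsection{Dependence on the Priors}

\begin{theorem}\label{th:fixed}
From a register program and a label $s$, one can compute an arena with $m=n=2$ and rational functions $p(r),q(r),\nu(r)$ with rational coefficients. For every $r\in[0,1]$, the vectors $p(r),q(r)$ are priors of full support and
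\begin{equation}\label{eq:contact}
V(p(r),q(r))\le\nu(r),
\end{equation}
with equality iff $(s,r)$ is viable. In particular, there is one arena with $m=n=2$ for which it is undecidable, given rational $p,q,\nu$, whether $V(p,q)<\nu$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:sim} with $\sigma=1$ and uniform priors. Write $X(r,\eps)=(p(r);z(r,\eps))$ and $Y(r)/(Y(r)e)=(-\zeta(r),q(r))$. Then
\[
q(r)\cdot z(r,\eps)=\zeta(r)\cdot p(r)-\delta^2\eps/(Y(r)e).
\]
The Blue certificate gives $v_s(p(r),q(r))\le\zeta(r)\cdot p(r)$, strictly if $(s,r)$ is not viable. If it is viable, the Red certificate gives the reverse inequality. Lemma~\ref{lem:reduce}(a) now yields~\eqref{eq:contact}. For the last statement, apply Lemma~\ref{lem:machine} to a fixed machine with an undecidable halting problem, and take $r=2^{-a}3^{-b}$.
\end{proof}

\section{Illustration}
\noindent
Consider the program with one label $s$ and the two options $(s,3r)$ and $(s,3r-2)$. Its viable registers form the middle-thirds Cantor set. Theorem~\ref{th:fixed} gives an arena with two goals and two capabilities in which equality in~\eqref{eq:contact} holds exactly on this set. A semialgebraic subset of the line is a finite union of points and intervals, so $V$ is not semialgebraic.

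The priors of this arena form a square. On each side of the square one player's type is known, and $V$ is piecewise affine there by Theorem~\ref{th:three}. Thus the Cantor set appears only when both players have private information.

The phenomenon does not come from slow termination. In the construction, each call multiplies the total mass $|x|$ of Blue's claims by $3/4$. Under the certified Blue strategy, the play completes $k$ calls with probability at most $(3/4)^k$, whatever Red does.

\section{Conclusion}
\noindent
Exact comparison of the AGT value with a rational number is decidable precisely when the players have at most three types in total. With two types each, even the question of whether deception pays is undecidable. Our hard instances use directed graphs with specially designed weights, and their positive VoI can be extremely small. We have not determined the complexity of the three-type case, or whether undecidability persists on planar or undirected terrain graphs.

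\appendix

\subsection{Proof of Lemma~\ref{lem:reduce}}
\noindent
\emph{(a)} By inserting nodes with one successor, we may assume that $s$ is a Blue node, that the players alternate, and that terminals are entered only from Red nodes. Add a Red node $u_0$ with a zero-cost edge to $s$, and start there.

Choose a rational $\epsilon>0$ so small that the costs $c-\epsilon$ have no negative cycle. Let $\psi(t)$ be the least $(c-\epsilon)$-cost of a path ending at $t$, allowing the empty path. Replace $c_{tt'}$ by $c_{tt'}+\psi(t)-\psi(t')\ge\epsilon$. Add $\psi(t)$ and a large common constant to the entries of each terminal $t$, so that all entries are at least $1$. This changes the cost of every terminating play by the same number $\nu$. Infinite plays still have infinite cost. Let $W$ exceed the worst-case cost with which Blue can force termination from any node.

The arena's graph is the complete directed graph, with loops, on the Red nodes and $m$ new nodes $\mathsf g_1,\dots,\mathsf g_m$. Set $\mathcal F(i)=\{\mathsf g_i\}$. Each edge $(u,t)$ leaving a Red node gives terrains as follows.
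\begin{itemize}
\item If $t$ is a Blue node, there is a terrain $[u,t]$. In it, the edge $(u,u')$ has weight $c_{ut}+c_{tu'}$ for every successor $u'$ of $t$.
\item If $t$ is a terminal, there is a terrain $[u,t,j]$ for each $j\in[n]$. In it, the edge $(u,\mathsf g_i)$ has weight $c_{ut}+g^t_{ij}$.
\end{itemize}
In both cases, edges from Red nodes other than $u$ to goals have weight $1$. All remaining weights are $W$. Red type $j$ may keep the current terrain or switch to any terrain $[u,t]$ or $[u,t,j]$. Play starts at $u_0$ in terrain $[u_0,s]$.

Call a Red move \emph{legal} if the first entry of the resulting terrain is Blue's position. Legal moves correspond to Red's moves in the reduced game. Blue can copy any strategy of the reduced game, and answer an illegal move by finishing at cost $1$. No continuation in the reduced game is cheaper, so $V\le v_s+\nu$.

Conversely, let Red use legal moves. If Blue departs from the simulation, it pays at least $W$, either at once or when leaving a wrong goal. Forcing termination in the reduced game costs no more. So every Blue strategy in the arena yields one in the reduced game with no larger worst-case cost, and $V\ge v_s+\nu$.

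\emph{(b)} Complete-information values are rational and computable by backward induction, since an optimal Blue finishes within $\bar d/w_{\min}$ moves. Take as nodes the triples consisting of position, terrain and player to move.

If $m=2$, stop when Blue first enters either goal set. The terminal charges zero to a type that has finished, and the complete-information continuation value to a type that has not.

If $n=2$, stop at cost zero when Blue reaches its goal. Also stop when Red uses a move that only one type has. This terminal charges the complete-information continuation value for that type and zero for the other. The other type gains nothing from its new move, since it can always use a self-loop and costs are nonnegative.

In both cases the value is unchanged. Every cycle contains a Blue move, and Blue can force termination along a shortest path. So the game is proper. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
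\noindent
Properness gives~\eqref{eq:sandwich}. Red's types optimize separately against a fixed Blue strategy. Their suprema are all finite or all infinite, since the types differ only in bounded terminal costs. This gives the formula for $v_s$.

At a Red node, Blue chooses a separate continuation for each successor, which gives the intersection in~\eqref{eq:bellman}. At a Blue node, Blue's first move splits $x$ into vectors $x_t$. Red responds separately at each successor, so its suprema add. This gives the sum in~\eqref{eq:bellman}. Thus $\K$ is itself a Blue certificate.

Let $\Pi_k$ consist of the paths from $s$ that have length $k$ or reach a terminal earlier. Let $c(\pi)$ be the edge cost of $\pi$. On unfinished paths in $\Pi_k$, this cost tends to infinity uniformly as $k\to\infty$.

\emph{(a)} Unfold $X\in\mathcal X_s$ into claims $X_\pi=(x_\pi;z_\pi)$ along all paths. At a Blue node, let type $i$ extend $\pi$ by $t$ with probability $x_{\pi t,i}/x_{\pi,i}$ whenever $x_{\pi,i}>0$. Fix a type $j$ and a strategy of Red, and let $\rho_\pi$ be the product of Red's move probabilities along $\pi$. Induction on $k$ gives
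\[
|x|=\sum_{\Pi_k}\rho_\pi|x_\pi|,\qquad
z_j=\sum_{\Pi_k}\rho_\pi\bigl(z_{\pi,j}+c(\pi)|x_\pi|\bigr).
\]
Hence $\sum\rho_\pi c(\pi)|x_\pi|\le z_j+C|x|$, so the unfinished mass tends to zero. For large $k$, the unfinished terms in the second sum are nonnegative. The finished terms bound the actual costs from above. Letting $k\to\infty$ gives $\sum_ix_iJ_{ij}\le z_j$.

\emph{(b)} Unfold both $X$ and $Y$, and put $\rho_\pi=|x_\pi||y_\pi|$. At each node one claim is split and the other is copied. Summing over $\Pi_k$, we get $YX=\sum Y_\pi X_\pi$ and
\[
|x||y|=\sum\rho_\pi,\qquad y\cdot z=\sum\bigl(y_\pi\cdot z_\pi+c(\pi)\rho_\pi\bigr).
\]
As in (a), the unfinished mass tends to zero. At terminals $Y_\pi X_\pi\ge0$, and elsewhere $Y_\pi X_\pi\ge-2C\rho_\pi$ for a common constant $C$. Hence $YX\ge0$.

\emph{(c)} The family $\K_s+\K_s$ is a Blue certificate. So is the family of closures of the $\K_s$, because~\eqref{eq:sandwich} keeps the splittings of a convergent sequence bounded. By (a), each $\K_s$ is convex and closed. \qed

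\subsection{Proof of Proposition~\ref{prop:sim}}
\noindent
We first work in $\R^4$ with
\[
\mu=(1,0,0,0),\quad e=(0,0,1,\vartheta)^\top,\quad T_c=I-c\,e\mu,
\]
where $\vartheta>0$ is small. Step~4 identifies this space with the space of claims. Blue's claim will be a point on or just below a parabola, and Red's claim will be a tangent to it.

\emph{Step 1: a relay.}
We need a device that applies a linear map to the claims. Define columns
\begin{align*}
b_1&=(1,1,1)^\top,&b_2&=(1,1,-1)^\top,\\
b_3&=(1,-1,1)^\top,&b_4&=(1,-1,-1)^\top.
\end{align*}
Let $\chi_k$ be the third entry of $b_k$, and put $a_{2k-1}=(b_k;\chi_k)$ and $a_{2k}=(b_k;-\chi_k)$. Then $\sum b_kb_k^\top=4I$ and $\sum a_la_l^\top=8I$.

Given $4\times3$ matrices $E$ and $E'$, set $E_0=E$ and
\[
\tau_l=\tfrac18a_l^\top(E-E'),\quad E_l=E_{l-1}-a_l\tau_l\quad(l\in[8]).
\]
Then $E_8=E'$. Given rows $Y,Y'$ with $YE=Y'E'=\eta$, set $Y_0=Y$ and $Y_9=Y'$. For $l\in[8]$, define $Y_l$ by
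\[
Y_lE_{l-1}=\eta,\qquad Y_la_l=0.
\]

\begin{lemma}\label{lem:relay}
Let $D=\mathrm{diag}(3/4,d_2,d_3)$ with $d_2>0$ and $d_3>1$. For every sufficiently small $\vartheta>0$, the point
\begin{gather*}
E=(I;0),\quad E'=(D;0),\quad\xi=(1,0,0)^\top,\\
Y=(0,0,1,0),\quad Y'=(0,0,1/d_3,0)
\end{gather*}
has a compact neighborhood in which the following hold whenever $YE=Y'E'$.

(a) All $\tau_l\xi$ and all $\mu E_l\xi$ are positive.

(b) The rows $Y_l$ are uniquely defined, and $Y_le>0$. For $0\le l\le8$, there is a unique row $h_l$ with $h_lE_l=0$ and $h_le=1$, and $Y_l-Y_{l+1}$ is a positive multiple of $h_l$. All these rows depend continuously on the data.
\end{lemma}
\begin{proof}
It suffices to check (a), the invertibility of each matrix $[E_{l-1}\ a_l]$, and
\begin{equation}\label{eq:decrease}
Y_0e>Y_1e>\dots>Y_9e>0 .
\end{equation}
Indeed, $[E_{l-1}\ a_l]$ and $[E_l\ a_l]$ have the same determinant, so each $E_l$ then has rank three. By construction, $(Y_l-Y_{l+1})E_l=0$. By~\eqref{eq:decrease}, $e$ is outside the range of $E_l$, and (b) follows. The three conditions are open, so we check them at the given point.

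There $\tau_l\xi=1/32$ and $\mu E_l\xi=1-l/32$, which gives (a). Put
\[
N=I-D,\quad S_k=\tfrac14\sum_{i\le k}b_ib_i^\top,\quad A_k=I-S_kN .
\]
Then $E_{2k}=(A_k;0)$. Suppose $0\preceq S\preceq I$ and $(I-SN)^\top v=0$. Then $(I-S)v+DSv=0$, and hence
\[
v^\top S(I-S)v+(Sv)^\top D(Sv)=0 .
\]
Both terms are nonnegative, so $Sv=0$ and then $v=0$. The set of such $S$ is convex and contains $0$, so $\det A_k>0$. One of $l-1$ and $l$ is even, so $[E_{l-1}\ a_l]$ has determinant $\pm\det A_k\ne0$ for some $k$.

Let $\omega_k$ be the third row of $A_k^{-1}$. Since $A_{k-1}-A_k=\frac14b_kb_k^\top N$, the matrix determinant lemma gives
\[
A_{k-1}^{-1}b_k=\frac{\det A_k}{\det A_{k-1}}\,A_k^{-1}b_k .
\]
So $\omega_{k-1}b_k$ and $\omega_kb_k$ have the same sign. For even $k$, the third row of $S_k$ is $(0,0,k/4)$, so $\omega_k$ is a positive multiple of $(0,0,1)$. One of $k-1$ and $k$ is even, so the common sign is always $\chi_k$. It follows that
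\[
Y_{2k-1}=(\omega_{k-1},-\chi_k\omega_{k-1}b_k),\quad Y_{2k}=(\omega_k,\chi_k\omega_kb_k)
\]
have negative and positive fourth entries, respectively. Also $Y_0=(\omega_0,0)$ and $Y_9=(\omega_4,0)$.

Next, $A_k^{-1}-A_{k-1}^{-1}=\frac14A_k^{-1}b_kb_k^\top NA_{k-1}^{-1}$. The matrix $NA_{k-1}^{-1}$ is symmetric, because $A_{k-1}^\top N=NA_{k-1}$. Therefore
\[
(\omega_k-\omega_{k-1})_3=\tfrac14(1-d_3)(\omega_kb_k)(\omega_{k-1}b_k)<0 .
\]
Thus the third entry strictly decreases from $Y_{2k-1}$ to $Y_{2k}$. From $Y_{2k}$ to $Y_{2k+1}$, the third entry is unchanged and the fourth strictly decreases. Since $Y_9e=1/d_3$, this proves~\eqref{eq:decrease} for small $\vartheta>0$.
\end{proof}

The \emph{relay} for $(E,E')$ is a path
\[
R_0\to B_1\to R_1\to\dots\to B_8\to R_8 .
\]
Each $R_l$ is a Red node with an additional edge to $H(h_l)$. Each $B_l$ is a Blue node with an additional edge to $P(a_l)$. All these edges cost zero. The relay depends only on $E$, $E'$ and $e$. For now we assume the sign and size conditions of Lemma~\ref{lem:exit}; Step~4 ensures them.

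Blue carries the claim $E_l\xi$ at $R_l$. The exit there accepts it because $h_lE_l\xi=0$. At $B_l$, Blue splits
\[
E_{l-1}\xi=E_l\xi+(\tau_l\xi)a_l .
\]
Red carries $Y_l$ at $B_l$ and $R_l$. The exit at $B_l$ accepts it because $Y_la_l=0$. At $R_l$, Red sends $Y_l-Y_{l+1}$ to $H(h_l)$ and sends $Y_{l+1}$ onward. So the relay takes Blue from $E\xi$ to $E'\xi$, and Red from $Y$ to $Y'$.

\emph{Step 2: the claims for an option.}
Add a label $\top$ with the option $(\top,r)$, which is viable on all of $[0,1]$. Replace every option, including this one, by two options with three calls. The third call is $(\top,2r)$ in one and $(\top,2r-1)$ in the other. Viability is unchanged.

For an option with calls $(t_k,r_k)$, where $r_k=\alpha_kr+\beta_k$, put
\[
\Sigma=\sum_{k=1}^3\alpha_k^2>4,\qquad\kappa_k=3\alpha_k^2/\Sigma .
\]
The inequality $\Sigma>4$ will give $d_3>1$ in Lemma~\ref{lem:relay}. For a small rational $\delta>0$, let $c=\sigma\delta$ and define
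\begin{align*}
X(r,\eps)&=(1,\ \delta r,\ \delta^2(r^2-\eps),\ 0)^\top,\\
Y(r)&=(\delta^2r^2,\ -2\delta r,\ 1,\ \delta r^2).
\end{align*}
Then $Y(r)X(r,\eps)=-\delta^2\eps$. For call $k$, define
\[
G_k=\frac34\begin{pmatrix}1&0&0\\ \delta\beta_k&\alpha_k/\kappa_k&0\\ \delta^2\beta_k^2&2\delta\alpha_k\beta_k/\kappa_k&\Sigma/3\end{pmatrix}
\]
and, for $r,\eps_k\in[0,1]$,
\begin{align*}
E^{(k)}&=\bigl(I;\ (\delta(\kappa_k-1),0,0)\bigr),\\
E'^{(k)}&=T_c^{-1}(G_k;0),\\
\xi_k&=(1,\ \delta\kappa_kr,\ \delta^2(\kappa_kr^2-3\eps_k))^\top,\\
Y'^{(k)}&=(4/\Sigma)\,Y(r_k)\,T_c .
\end{align*}
Using $\sum\kappa_k=3$ and $\alpha_k^2/\kappa_k=\Sigma/3$, direct multiplication gives
\begin{subequations}
\begin{align}
\tfrac13\textstyle\sum_kE^{(k)}\xi_k&=X(r,\eps_1+\eps_2+\eps_3),\label{eq:split}\\
T_cE'^{(k)}\xi_k&=\tfrac34X(r_k,\Sigma\eps_k),\label{eq:next}\\
Y(r)E^{(k)}&=(\delta^2\kappa_kr^2,-2\delta r,1)=Y'^{(k)}E'^{(k)}.\label{eq:match}
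\end{align}
\end{subequations}
In~\eqref{eq:split}, the extra coordinate represents an average of sets as a slice of a convex hull, as in the Cayley trick~\cite{cayley}.

As $\delta\to0$, the tuple $(E^{(k)},E'^{(k)},\xi_k,Y(r),Y'^{(k)})$ tends to the point of Lemma~\ref{lem:relay} with $d_2=3\alpha_k/(4\kappa_k)$ and $d_3=\Sigma/4$. The convergence is uniform in $r,\eps_k\in[0,1]$, and there are finitely many calls. In view of~\eqref{eq:match}, we can fix a rational $\vartheta$, and then $\delta$, so that the lemma applies to every call.

\emph{Step 3: the game graph.}
Let $Q$ be the polygon
\[
\{(u,w):-3\le u\le3,\ \max(0,u,2u-1)\le w\le9\}.
\]
Its vertices are $(-3,0)$, $(0,0)$, $(1,1)$, $(3,5)$ and $(\pm3,9)$. We use two facts about it:
\begin{itemize}
\item[(Q1)] for $r\in[0,1]$, every vertex satisfies $w-2ru+r^2\ge0$;
\item[(Q2)] for $r\in[-3,3]\setminus[0,1]$ and $0\le\eps\le\mathrm{dist}(r,[0,1])^2$, the point $(r,r^2-\eps)$ lies in $Q$.
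\end{itemize}
Each label $s$ is a Blue node. Its successors are a Red node $s^\bullet$ and the six exits $P((1,\delta u,\delta^2w,0)^\top)$ for the vertices $(u,w)$ of $Q$. The node $s^\bullet$ has one successor for each option of $s$. This successor is a Blue node that leads to three relays, those for $(E^{(k)},E'^{(k)})$. The last node of relay $k$ has an edge of cost $c$ to $t_k$. All other edges cost zero.

Every cycle traverses a whole relay and the edge of cost $c$ that follows it. In every relay, each player has a move to an exit. This proves (d).

\emph{Step 4: coordinates.}
The vectors
\[
f_0=X(1,0),\quad f_1=(0,1,2\delta,0)^\top,\quad f_2=(0,0,-\delta,1)^\top
\]
form a basis of the kernel of $Y(1)$, and $Y(1)e>0$. Fix rational bases of $\one^\perp\subseteq\R^m$ and $q^\perp\subseteq\R^n$. Together they have $m+n-2=2$ vectors.

For a rational $\gamma>0$, define an isomorphism from $\R^4$ to $\R^{m+n}$ as follows. Send $f_0$ to $(p;0)$ and $e$ to $(0;\one)$. Send the first $m-1$ of $f_1,f_2$ to the vectors $(\gamma v;0)$, with $v$ in the first basis. Send the others to the vectors $(0;v'/\gamma)$, with $v'$ in the second basis. Transform rows by the inverse map. This preserves $\mu$, $e$, $T_c$ and all products of rows with columns.

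Normalize the nonzero Blue claims above by $\mu X=1$, and the nonzero Red claims by $Ye=1$. They then form bounded sets in the original coordinates, as do the parameters of the exits. In the new coordinates, $x=p+O(\gamma)$ uniformly. Also $y\cdot\one=1$ and $y\cdot v'=O(\gamma)$, so $y=q+O(\gamma)$ uniformly. Choose $\gamma$ so that all these $x$ and $y$ are positive. Then choose $M$ larger than the absolute values of all normalized entries. The hypotheses of Lemma~\ref{lem:exit} now hold at every exit.

The row $Y(1)$ annihilates $f_0,f_1,f_2$, so it becomes a positive multiple of $(0,q)$. If $m=n=2$, the vector $(0,0,1,0)^\top$ has zero $x$-part, because it lies in the span of $f_2$ and $e$. This proves (a).

All requirements on $(\vartheta,\delta,\gamma,M)$ are first-order conditions over the reals. Suitable rationals can therefore be found by enumeration~\cite{tarski}.

\emph{Step 5: Red's certificate.}
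Place $Y(r)$ at $s$ for every viable $(s,r)$. By (Q1), the six exits accept it. At $s^\bullet$, Red sends the whole claim to an option whose three calls are viable. The claim is copied to the three relays. It leaves relay $k$ as $Y'^{(k)}$ and reaches $t_k$ as $(4/\Sigma)Y(r_k)$. Since $(t_k,r_k)$ is viable, the nonnegative multiples of all these claims form a certificate. This proves (b).

\emph{Step 6: Blue's certificate.}
Consider pairs $(s,r)$ with $r\in[-3,3]$. Give rank $0$ to those with $r\notin[0,1]$. A pair with $r\in[0,1]$ has rank at most $L+1$ if each of its options has a call of rank at most $L$. Since there are finitely many options, a pair with no finite rank has an option none of whose calls has finite rank. Hence the nonviable pairs are exactly those of finite rank.

Put $\bar\eps=0$ on viable pairs, and $\bar\eps=\min\{1,\mathrm{dist}(r,[0,1])^2\}$ on pairs of rank $0$. For a pair of positive rank, select a call $(t_k,r_k)$ of smaller rank in each option, and put
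\[
\bar\eps(s,r)=\min_{\text{options}}\ \bar\eps(t_k,r_k)/\Sigma\ \in(0,1].
\]
Place $X(r,\eps)$ at $s$ for $0\le\eps\le\bar\eps(s,r)$.

If $r\notin[0,1]$, then (Q2) lets Blue split this claim among the six exits. Otherwise Blue sends it to $s^\bullet$, where it is copied to all options. At an option, Blue splits it by~\eqref{eq:split}. For a nonviable pair, take $\eps_k=\eps$ on the selected call and zero on the others. For a viable pair, all $\eps_k$ are zero. By~\eqref{eq:next}, part $k$ reaches $t_k$ as $\frac14X(r_k,\Sigma\eps_k)$, and $\Sigma\eps_k\le\bar\eps(t_k,r_k)$. So the nonnegative multiples of all these claims form a certificate. This proves (c). \qed

\subsection{Proof of Theorem~\ref{th:three}}
\noindent
The case $m=n=1$ is the complete-information game. For $m+n=3$, use the reduced game of Lemma~\ref{lem:reduce}(b). Write the prior of the player with two types as $(\lambda,1-\lambda)$. Let $F_s(\lambda)$ be $v_s$ if $m=2$, and $-v_s$ if $n=2$.

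If $m=2$, the section $|x|=1$ of $\K_s$ is the epigraph of $F_s$. If $n=2$, then $F_s$ is the support function of $\{-z:(1;z)\in\K_s\}$, restricted to the priors. In both cases $F_s$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous. It is affine at terminals. By~\eqref{eq:bellman}, every other node satisfies one of
\[
F_s=\max_t(F_t\pm c_{st}),\qquad F_s=\operatorname{vex}\min_t(F_t\pm c_{st}).
\]
Here $\operatorname{vex}$ is the largest convex minorant, and the second equation holds at nodes of the player with two types. The sign is $+$ throughout if $m=2$, and $-$ throughout if $n=2$. For $n=2$ we used the fact that the support function of a nonempty intersection of closed convex sets is the closed convex hull of their support functions~\cite[Cor.~16.5.1]{rockafellar}.

Fix $\lambda_0\in[0,1)$. Call an edge $(s,t)$ \emph{tight} if $F_s(\lambda_0)=F_t(\lambda_0)\pm c_{st}$. Every cycle has positive cost, so the tight edges form an acyclic graph. We show that $F_s$ is affine on a right neighborhood of $\lambda_0$, by induction on the length of the longest tight path from $s$.

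At a node with the first equation, continuity shows that only tight successors matter near $\lambda_0$. A maximum of finitely many affine functions is affine on a small right neighborhood.

At a node with the second equation, put $\phi=\min_t(F_t\pm c_{st})$. The function $F_s=\operatorname{vex}\phi$ is affine on every interval on which $F_s<\phi$. This settles the case $F_s(\lambda_0)<\phi(\lambda_0)$. Otherwise, only tight successors determine $\phi$ near $\lambda_0$, so $\phi$ is affine on some interval $[\lambda_0,\lambda_1]$. On this interval $\phi-F_s$ is concave and nonnegative. It therefore either vanishes identically or is positive in the interior. In both cases $F_s$ is affine there.

The same argument applies to left neighborhoods. By compactness, each $F_s$ has finitely many affine pieces, and so each $\K_s$ is polyhedral.

To compute the cones, we use the search of~\cite{brenguier}. For $k=1,2,\dots$, decide whether there are convex cones $\mathcal L_s$, each with $k$ generators, that satisfy~\eqref{eq:bellman} and~\eqref{eq:sandwich} for some $C$. This is a first-order sentence over the reals, and it is true for some $k$.

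Any such family equals $\K$. First, it is a Blue certificate, so $\mathcal L_s\subseteq\K_s$. Second, duality exchanges sums and intersections of polyhedral cones, so the dual cones $\{Y:YX\ge0\text{ on }\mathcal L_s\}$ form a Red certificate. Lemma~\ref{lem:cert}(b) then gives $\K_s\subseteq\mathcal L_s$.

Once the search succeeds, we have a first-order definition of the graph of $V$ with rational parameters. Quantifier elimination~\cite{tarski} computes its breakpoints and coefficients as real algebraic numbers. The one-sided benchmarks are computed in the same way. \qed

\end{document}
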